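# Optimal Bounds on Crystalline Spectral Form Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how weak the Bragg peaks of the spectral form factor can be in an arbitrary ensemble of $d\times d$ unitaries. We assume only that the form factor stays below the harmonic ramp of the circular $\beta$ ensemble up to a fixed fraction $\kappa\in(1/2,1)$ of the Heisenberg time $t_H$. The Debye-Waller factor of the $n$th peak, whose Gaussian value is $e^{-n^2v}$ with $v\approx4\log d/\beta$, is then at least $\cos^2\min(n\sqrt v,\pi/2)$, and this bound is asymptotically attained. For large $b=\beta/n^2$ and $d\ge e^b$, the least possible height of this peak is $e^{\pi^2b/16}/b$ times the plateau, up to constant factors. Thus, for large $\beta$ and $d$, the ramp forces peaks until a time of order $t_H\sqrt\beta$, but it does not force them to diverge with $d$ at fixed $\beta$. Both lower bounds fail for $\kappa<1/2$.

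***Introduction***—The spectral form factor (SFF) of an ensemble of $d\times d$ unitaries,

$$K(t)=\langle|Z_t|^2\rangle,\qquad Z_t=\mathrm{Tr}\,U^t=\sum_{j=1}^d e^{itE_j},\tag{1}$$

is a standard probe of level correlations. In chaotic systems it climbs a ramp and settles on the plateau $K=d$ around the Heisenberg time $t_H=d$. Trunin and Huse [1] showed that very rigid spectra instead produce Bragg peaks at the times $t=nd$. For the circular $\beta$ ensemble, or Coulomb gas, they treated the level displacements as Gaussian and obtained

$$K(nd)/d^2\sim d^{-4n^2/\beta}\quad(n^2\ll\beta),\qquad t_*\approx t_H\sqrt{\beta/4},\tag{2}$$

where $t_*$ is the time at which the peaks fade. They also found peaks for perturbed permutations and for the Lax matrices of Ref. [2], and suggested that a broader class of systems behaves in this way. The decay of correlations behind the $n=1$ exponent has been proved for $\beta>2$ [3,4], and the effect of dephasing has been studied [5].

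However, these results rely on particular models, and less is known in general. If $Z_t$ vanishes exactly for $1\le t\le d/2$, the levels are equally spaced [6]. The ramp bounds level fluctuations from below [7], whereas forcing a peak requires a bound from above. Random displacements can also hide the Bragg peaks of a lattice [8] (see [9] for recent developments). To our knowledge, it was not known which peaks a small but nonzero ramp forces.

In this Letter, we answer this question with lower bounds valid for every ensemble and with examples that attain them. The timescale in Eq. (2) turns out to be a universal minimum, up to a constant. The divergence of $K(nd)/d$ with $d$ is not universal. Longer proofs are given in the Supplemental Material.

Throughout, $d\ge2$, $t$ is an integer, $\tau=t/d$, and $\kappa\in(1/2,1)$ is fixed. Positive constants $c,C$ depend only on $\kappa$, and on the parameters $N$ and $a$ where these appear. The symbol $\asymp$ means equality up to such constants.

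***Ramp and sum rule***—We call an ensemble *$\beta$-rigid* if

$$K(t)\le\frac2\beta\,\frac{t}{1-\tau}\qquad\text{for }1\le t\le\kappa d.\tag{3}$$

The right side is the ramp of the Coulomb gas in the harmonic approximation.

The Coulomb gas itself is $\beta$-rigid for $\beta\ge2$. Indeed, put $\alpha=2/\beta$ and let $K_0$ be its SFF. By Proposition 3 and Eq. (4.7) of Ref. [10], for $1\le t<d$ the ratio $K_0(t)/\alpha t$ is a convex combination of the products $\prod_{(i,j)\in\lambda}[1+(1-\alpha)/(d+j\alpha-i)]$ over Young diagrams $\lambda$ with $t$ cells. If the cells are listed row by row, the $m$th factor lies between $1$ and $1+1/(d-m)$. Hence

$$\frac{2t}\beta\le K_0(t)\le\frac2\beta\,\frac t{1-\tau}\qquad(1\le t<d).\tag{4}$$

Our basic tool holds for each matrix separately. Order its eigenphases and write $E_j=(2\pi j+\phi_j)/d+\text{const}$, with $\sum_j\phi_j=0$.

**Theorem 1.** *For every $d\times d$ unitary,*

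$$\Bigg|\frac1d\sum_j\phi_j^2-2\sum_{1\le t\le\kappa d}\frac{|Z_t|^2}{t^2}\Bigg|\le\frac C{d^2}\sum_{1\le t\le\kappa d}|Z_t|^2.\tag{5}$$

There is a classical identity $d^{-1}\sum_j\phi_j^2=2\sum_{t\ge1}|Z_t|^2/t^2-\pi^2/3$, which is the energy formula of one-dimensional jellium [11]. It involves all times, including the Bragg peaks we want to predict. Theorem 1 removes the late times, uniformly in $d$ and with no assumption that the displacements are small.

**Corollary.** *Every $\beta$-rigid ensemble satisfies, for all $n\ge1$,*

$$\frac{K(nd)}{d^2}\ge\cos^2\min\Big(n\sqrt v,\frac\pi2\Big),\qquad v=\frac4\beta(\log d+C).\tag{6}$$

*Proof.* Equations (3) and (5) give $\langle d^{-1}\sum_j\phi_j^2\rangle\le v$. We have $|Z_{nd}|\ge\sum_j\cos\min(n|\phi_j|,\pi)$, and $x\mapsto\cos\min(\sqrt x,\pi)$ is convex and nonincreasing. Jensen's inequality gives $\sqrt{K(nd)}\ge d\cos\min(n\sqrt v,\pi)$. ∎

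The last step is the Mandelstam-Tamm inequality [12], applied to displacements.

***Block crystals***—All our extremal examples come from one family. Start from $d$ equally spaced levels on the circle. Cut each bond between neighbors independently with probability $p$. Rotate each resulting block $B$ by an angle $\phi_B/d$, where the $\phi_B$ are independent with a common law $\nu$ of variance $\sigma^2$.

Put $A(\tau)=|\int e^{i\tau\phi}d\nu|^2$, so that $1-A\le\sigma^2\tau^2$. Averaging over the rotations gives exactly

$$K(t)=A(\tau)\,d^2\delta_{t\bmod d,0}+[1-A(\tau)]\Big\langle\sum_B\frac{\sin^2(\pi\tau|B|)}{\sin^2\pi\tau}\Big\rangle,\tag{7}$$

where the ratio equals $|B|^2$ at integer $\tau$. The mean number of blocks of length $\ell<d$ is $dp^2(1-p)^{\ell-1}$. A block of length $d$ contributes nothing for $0<t<d$. The block containing a given level has mean length at most $2/p$, so the average in Eq. (7) never exceeds $2d/p$.

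Now draw $p$ from the density $1/(p\log L)$ on $[1/L,1]$, as in the standard model of $1/f$ noise [13]. The mean number of blocks of length $\ell<d$ becomes at most $d/(\ell^2\log L)$. For $0<\tau<1$ we have $\sum_{\ell\ge1}\ell^{-2}\sin^2(\pi\tau\ell)=\pi^2\tau(1-\tau)/2$ and $\sin\pi\tau\ge\pi\tau(1-\tau)$. Therefore

$$K(t)\le\frac{\sigma^2}{2\log L}\,\frac t{1-\tau}\qquad(1\le t<d).$$

With $L=e^{\sigma^2\beta/4}$, the block crystal thus obeys Eq. (3) for all $t<d$, whatever the shape of $\nu$. At all times it satisfies

$$0\le K(t)-A(\tau)\,d^2\delta_{t\bmod d,0}\le\frac{2dL}{\log L}.\tag{8}$$

Take $\phi_B=\pm\sigma$ with equal probabilities and $\sigma=\min(2\sqrt{\log d/\beta},\,\pi/2n)$. Then $L\le d$ and $K(nd)/d^2\le\cos^2(n\sigma)+2/\log L$. So Eq. (6) is attained as $d\to\infty$ with $n$ and $\log d/\beta$ fixed.

***Least height of a Bragg peak***—At fixed $\beta$, the bound (6) vanishes for large $d$. A peak of finite width must nevertheless remain. We measure its height in units of the plateau,

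$$H_n=\max_{|t-nd|\le d/2}K(t)/d.$$

**Theorem 2.** *The infima below are over all $\beta$-rigid ensembles of dimension $d$.*

*(a) If $b=\beta/n^2\ge C$ and $d\ge e^b$, then, uniformly in $n$,*

$$\inf H_n\asymp\frac1b\,e^{\pi^2b/16}.\tag{9}$$

*(b) Fix $N\ge1$. If $\beta\ge C$ and $d\ge e^\beta$, then*

$$\inf\,\max_{1\le n\le N}H_n\asymp\frac1\beta\exp\Big[\frac{\pi^2\beta}{12}\Big(1-\frac1{(N+1)^2}\Big)\Big].\tag{10}$$

*(c) As $\beta\to\infty$ with $d\ge e^\beta$, we have $\inf\,\sup_{t\ge1}K(t)/d=e^{(\pi^2/12+o(1))\beta}$.*

The upper bounds follow from Eq. (8) by choosing $\nu$ so that $A$ vanishes at the relevant integers:

- For (a), take $\phi_B=\pm\pi/2n$.
- For (b), take $\nu$ uniform on $N+1$ points spaced by $2\pi/(N+1)$. Its variance is $\sigma_N^2=(\pi^2/3)[1-(N+1)^{-2}]$.
- For (c), take $\nu$ uniform on $[-\pi,\pi]$.

The lower bounds in (a) and (b) are proved in Sec. IV of the Supplemental Material. The one in (c) follows from (b), since $N$ is arbitrary. In the example for (a), no spacing is below half the mean spacing. So the minimum is reached even with hard-core level repulsion.

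Part (a) also controls the plateau time. Once $\beta$ and $d$ exceed a constant, we can choose $n\ge c\sqrt\beta$ with $b$ bounded but large enough that $H_n\ge2$. Hence *every $\beta$-rigid ensemble reaches twice its plateau value at some time $t\ge c\,t_H\sqrt\beta$.*

This order cannot be improved. Take $p=1$, and let the characteristic function of $\nu$ be the autocorrelation of $\sqrt{2/\tau_0}\,\cos(\pi\xi/\tau_0)\mathbf 1_{|\xi|\le\tau_0/2}$ (Bohman's law [14]). Then $\sigma^2=\pi^2/\tau_0^2$, and $A=0$ for $\tau\ge\tau_0$. For $\tau_0=\pi\sqrt{\beta/8}$, Eq. (7) shows that the ensemble is $\beta$-rigid and that $K(t)=d$ exactly for all $t\ge\tau_0t_H$.

Nor can we take $\kappa<1/2$. Consider a permutation matrix with two cycles, each multiplied by an independent uniform phase. Let the first length $d_1$ be uniform among the integers in $(\kappa d,(1-\kappa)d)$. Then $K(t)=2\langle d_1^2\,\delta_{t\bmod d_1,0}\rangle$ vanishes for $1\le t\le\kappa d$, so Eq. (3) holds for every $\beta$. But $t$ has at most $t/\kappa d$ divisors exceeding $\kappa d$. For large $d$ this gives $K(t)\le Ct$, so $H_n\le Cn$ independently of $\beta$ and $d$.

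***Other early-time laws***—The linear ramp is the marginal member of the family

$$K(t)\le\epsilon\,d\,\frac{\tau^a}{1-\tau}\qquad\text{for }1\le t\le\kappa d.\tag{11}$$

Equation (3) is the case $a=1$, $\epsilon=2/\beta$.

**Theorem 3.** *Consider all ensembles obeying Eq. (11).*

*(a) If $a>1$, then $K(nd)\ge d^2(1-Cn^2\epsilon)$.*

*(b) If $0\le a<1$, $n^2\epsilon\le c$, and $d\ge(n^2\epsilon)^{-1/(1-a)}$, then $\inf H_n\asymp(n^2\epsilon)^{-1/(1-a)}$.*

Part (a) follows as in the Corollary, now with $v=C\epsilon$. The lower bound in (b) is proved in Sec. IV. For the upper bound, take $\phi_B=\pm\pi/2n$ and a fixed $p$. Since $\sin^2x\le x^a$, Jensen's inequality bounds the average in Eq. (7) by $dp(\pi\tau/p)^a/\sin^2\pi\tau$. So Eq. (11) holds for $p^{1-a}=(1-\kappa)n^2\epsilon$, and $H_n\le2/p$.

We can compare this with the approximate formulas of Ref. [1], in which $g$ is the coupling of each model. The perturbed single-cycle permutation has $a=2$, $\epsilon\sim g^2d$, and $H_n\sim d$ for $n^2\epsilon\ll1$. The Lax ensemble has $a=0$, $\epsilon\sim(1-g)^2$, and $H_n\sim1/n^2\epsilon$. Both heights are, up to constants, the lowest that the early-time SFF allows. The Coulomb peaks (2) exceed the minimum by a power of $d$.

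***Removing the divergence from the Coulomb gas***—This excess can be removed by a deformation that barely changes the level spacings or the ramp.

**Theorem 4.** *Fix $\beta\ge2$ and $0<\delta<1/2$. For every $d$, the levels of the circular $\beta$ ensemble can be moved randomly so that:*

*(i) on average, all but a fraction $\delta$ of the neighboring pairs remain neighbors with the same spacing;*

*(ii) for $1\le t\le(1-\delta)d$, the lower and upper bounds (4) hold with extra factors $1-\delta$ and $1+\delta$, respectively;*

*(iii) $K(t)\le C_{\beta,\delta}\,d$ for all $t\ge1$, with $C_{\beta,\delta}$ independent of $d$.*

The deformation rotates long arcs of the spectrum rigidly; see Sec. V.

***Conclusion***—A strongly suppressed SFF on slightly more than half of the Heisenberg interval is a sufficient condition for the crystalline behavior found in Ref. [1]. It forces peaks until a time of order $t_H\sqrt\beta$, with least possible heights given by Eqs. (6), (9), and (10). Any proof that the peaks diverge with $d$ at fixed $\beta$ must use more than the ramp bounds (4).

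Our constants come from a compactness argument and are not explicit. We have not treated the endpoint $\kappa=1/2$. Our extremal ensembles are specified through their spectra, and it would be interesting to realize them with local circuits.

**References**

[1] D. A. Trunin and D. A. Huse, Crystalline spectral form factors, Phys. Rev. Lett. **136**, 250405 (2026), arXiv:2512.11054.

[2] E. Bogomolny, O. Giraud, and C. Schmit, Nonlinearity **24**, 3179 (2011).

[3] Y. Qu and B. Valkó, On the pair correlation function of the Sine$_\beta$ process, arXiv:2509.15446.

[4] T. Assiotis, BKT transition for Sine$_\beta$, arXiv:2610.13484.

[5] P. Gopalakrishnan and A. del Campo, Dephasing-induced melting of crystalline spectral form factors, arXiv:2611.12888.

[6] Y. Fan, J. K. Percus, D. K. Stillinger, and F. H. Stillinger, Phys. Rev. A **44**, 2394 (1991).

[7] A. Vikram and V. Galitski, Dynamical quantum ergodicity from energy level statistics, arXiv:2205.05704.

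[8] M. A. Klatt, J. Kim, and S. Torquato, Phys. Rev. E **101**, 032118 (2020).

[9] M. Björklund, Stealthy point processes and lattice induction, arXiv:2607.25616.

[10] T. Jiang and S. Matsumoto, Ann. Probab. **43**, 3279 (2015).

[11] R. J. Baxter, Proc. Cambridge Philos. Soc. **59**, 779 (1963).

[12] L. Mandelstam and I. Tamm, J. Phys. (USSR) **9**, 249 (1945).

[13] A. van der Ziel, Physica **16**, 359 (1950).

[14] H. Bohman, Ark. Mat. **4**, 99 (1960).

[15] H. Cohn and A. Kumar, J. Amer. Math. Soc. **20**, 99 (2007).

[16] H. L. Montgomery, *Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis* (AMS, 1994), Chap. 7.

[17] A. Gabrielli, Phys. Rev. E **70**, 066131 (2004).

---

# Supplemental Material

The remaining proofs are arranged as follows:

- Sec. I shows that a point set on the line with no low-frequency fluctuations is a lattice.
- Sec. II makes this statement local and quantitative.
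- Sec. III proves Theorem 1 and a version of it with slow modes removed.
- Sec. IV proves the lower bounds in Theorems 2 and 3.
- Sec. V proves Theorem 4.

We write $\hat f(\xi)=\int f(x)e^{-2\pi i\xi x}dx$ and $w(x)=1+|x|$, and we fix $1/2<\kappa_0<\kappa_1<\kappa$. Let $\psi$ and $\psi_1$ be real even Schwartz functions with the following properties:

- $0\le\hat\psi\le1$, $\hat\psi=1$ on $[-\kappa_1,\kappa_1]$, and $\hat\psi$ is supported in $[-\kappa,\kappa]$.
- $\hat\psi_1=1$ on $[-\kappa,\kappa]$, and $\hat\psi_1$ is supported in $(-1,1)$.

The function $\rho(x)=\mathbf 1_{x\ge0}-\int_{-\infty}^x\psi$ decays rapidly and satisfies $\rho'=\delta_0-\psi$. So $\hat\rho=0$ on $[-\kappa_1,\kappa_1]$.

## I. Point sets without low-frequency fluctuations

The first lemma is an infinite-line analog of the result of Ref. [6].

**Lemma 1.** *Let $\mu=\sum_j\delta_{y_j}$ on $\mathbb R$, with repetitions allowed. If $\sup_x\mu[x,x+1]<\infty$ and $\psi*\mu\equiv1$, then $\mu=\sum_{k\in\mathbb Z}\delta_{k+\omega}$ for some $\omega$.*

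*Proof.* The function $h=\rho*\mu$ is bounded, and $h'=\mu-1$. By Fubini's theorem, $\int hf=0$ for every $f\in L^1$ with $\hat f$ supported in $[-\kappa_1,\kappa_1]$. For $z=x+is$ with $s>0$, integration by parts gives

$$G(z):=\lim_{R\to\infty}\sum_{|y_j|\le R}\frac1{z-y_j}=-i\pi-\int\frac{h(y)\,dy}{(z-y)^2}.$$

The series for $G(z)-G(i)$ converges absolutely away from the $y_j$. So $G$ is meromorphic on $\mathbb C$, is real on the real axis, and has positive integer residues. Thus $G=P'/P$ for a real entire function $P$ whose zeros are the $y_j$.

Write $(z-y)^{-2}=-4\pi^2\int_0^\infty\xi e^{2\pi i\xi(z-y)}d\xi$. Insert a smooth cutoff equal to $0$ for $\xi\le(\kappa_0+\kappa_1)/2$ and to $1$ for $\xi\ge\kappa_1$. For $s\ge1$, two integrations by parts bound the new kernel by $Ce^{-2\pi\kappa_0s}w(x-y)^{-2}$. The discarded part is integrable with spectrum in $[-\kappa_1,\kappa_1]$, so it is orthogonal to $h$.

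Hence $|G+i\pi|\le Ce^{-2\pi\kappa_0s}$. Integrating, we find a constant $P_0\ne0$ such that, uniformly in $x$,

$$P(z)=P_0e^{-i\pi z}\big[1+O(e^{-2\pi\kappa_0s})\big]\qquad(s\ge1).$$

By reflection, the entire function $P-P_0e^{-i\pi z}-P_0^*e^{i\pi z}$ is $O(e^{-(2\kappa_0-1)\pi|s|})$ for $|s|\ge1$. It is also bounded for $|s|\le1$, because $\partial_s\log|P|=-\mathrm{Im}\,G>0$ for $s>0$. Since $\kappa_0>1/2$, Liouville's theorem shows that it vanishes. So $P$ is a multiple of $\sin\pi(z-\omega)$ for some real $\omega$. ∎

## II. Local stability of the lattice

Given $U$, set $y_j=dE_j/2\pi$ and extend this nondecreasing sequence by $y_{j+d}=y_j+d$. Define

$$\mu=\sum_j\delta_{y_j},\qquad\mathcal N(x)=\max\{j:y_j\le x\},\qquad q=\psi*\mu-1,$$

$$Q(x)=\sup_y\frac{|q(y)|}{w(x-y)},\qquad\mathcal E=\frac1{d^2}\sum_{1\le t\le\kappa d}|Z_t|^2.$$

Here $Q$ is the Peetre maximal function of the smoothed density fluctuation $q$. It satisfies $Q(x')\le w(x-x')Q(x)$. An overline denotes the average over one period $[0,d]$.

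Parseval's identity gives $\overline{q^2}\le2\mathcal E$. Since $q=\psi_1*q$, the Cauchy-Schwarz inequality gives $q^2\le C\,w^{-2}*q^2$, and hence $Q^2\le C\,w^{-2}*q^2$. Therefore

$$\overline{Q^2}\le C\mathcal E.\tag{S1}$$

If $f$ is a Schwartz function with $\hat f$ supported in $[-\kappa_1,\kappa_1]$, then

$$\Big|\sum_jf(y_j-x)-\int f\Big|=\Big|\int f(y-x)q(y)\,dy\Big|\le C_fQ(x).\tag{S2}$$

Choosing such an $f\ge\mathbf 1_{[-1,1]}$, we obtain

$$\mu[x-1,x+1]\le C[1+Q(x)].\tag{S3}$$

**Lemma 2.** *For every $x_0$ there is a real $\omega$ such that*

$$\int\big|\mathcal N(x)-\lfloor x-\omega\rfloor\big|\,w(x-x_0)^{-4}dx\le CQ(x_0).\tag{S4}$$

*Moreover, there is a constant $\eta_0>0$ such that if $x_0=y_j$ and $Q(x_0)\le\eta_0$, one can take $\omega=y_j-j$.*

*Proof.* Write $s_j=|y_{j+1}-y_j-1|$.

*Step 1: a qualitative bound.* For each $\delta\in(0,1/2]$ there is $\eta\in(0,1]$, independent of $d$ and $U$, such that

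$$x\in[y_j,y_{j+1}]\ \text{ and }\ Q(x)\le\eta\quad\Longrightarrow\quad s_j\le\delta.\tag{S5}$$

Otherwise, after translation, there would be a sequence of counterexamples at $x=0$ with $Q(0)\to0$. By (S3), they satisfy $\mu[y-1,y+1]\le C[1+Q(0)w(y)]$. A subsequence therefore converges, vaguely and against Schwartz functions, to a measure satisfying the hypotheses of Lemma 1. This limit is a unit lattice of simple points. So every gap whose closure contains $0$ has length tending to $1$, a contradiction.

*Step 2: reductions.* The constant $\delta$ will be fixed in Step 3, and we set $\eta_0=\eta/100$. Translate and relabel so that $x_0=0$ and $y_0\le0<y_1$. Put $Q_0=Q(0)$. By (S3),

$$|\mathcal N(x)|\le C[w(x)+Q_0w(x)^2].\tag{S6}$$

If $Q_0>\eta_0$, this proves (S4) with $\omega=0$. If $Q_0=0$, Lemma 1 applies.

In the remaining case, let $J=\lfloor\eta/6Q_0\rfloor\ge16$. Then $Q\le\eta$ on $[-3J,3J]$. Applying (S5) to successive gaps, starting with the one containing $0$, gives $s_j\le\delta$ for $|j|\le2J$. In particular, $y_0$ is a simple point.

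*Step 3: a linear bound.* Let $X=\max_{|j|\le2J}s_j/w(j)$. Since $\kappa_1>1/2$, there is a Schwartz function $\varphi$ with spectrum in $[-\kappa_1,\kappa_1]$ and $\varphi(k)=\delta_{k,0}$ at the integers. To construct it, multiply $\sin(\pi x)/\pi x$ by a Schwartz function of narrow spectrum that equals $1$ at $0$.

Put $f(x)=-\int_{x-1}^x\varphi$. Then $f'(k)=\delta_{k,1}-\delta_{k,0}$, and Poisson summation gives $\sum_kf(k)=\int f$. Fix $|j|\le J$ and set $u_k=y_{j+k}-y_j-k$. By (S2),

$$\Big|\sum_k[f(k+u_k)-f(k)]\Big|\le CQ(y_j)\le CQ_0w(j).$$

For $|k|>J$ we have $|y_{j+k}-y_j|\ge J/2$. By (S3) and $Q_0J\le1$, these terms total at most $C/J$.

For $|k|\le J$ we have both $|u_k|\le\delta|k|$ and $|u_k|\le X|k|w(k)w(j)$. Taylor's formula gives

$$|f(k+u_k)-f(k)-f'(k)u_k|\le Cw(k)^{-5}u_k^2\le C\delta Xw(j)w(k)^{-2}.$$

The linear terms sum to $u_1=\pm s_j$. Hence $s_j/w(j)\le C(Q_0+1/J+\delta X)$ for $|j|\le J$. For $J<|j|\le2J$ we simply have $s_j/w(j)\le1/J$.

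The constant $C$ in this step does not depend on $\delta$ or $\eta$. Fix $\delta$ so that $C\delta\le1/2$; this also fixes $\eta$. Since $1/J\le12Q_0/\eta$, we get $X\le CQ_0$ with a new constant, and so

$$|y_j-y_0-j|\le CQ_0j^2\qquad(|j|\le2J).$$

*Step 4: integration.* Take $\omega=y_0$ and write

$$\mathcal N(x)-\lfloor x-y_0\rfloor=\sum_j\big(\mathbf 1_{x\ge y_j}-\mathbf 1_{x\ge y_0+j}\big).$$

For $|x-y_0|\le J/2$, only $|j|\le J$ contribute. The $j$th term is supported on an interval of length at most $CQ_0j^2$, on which $w(x)\ge c\,w(j)$. So this region contributes at most $CQ_0$ to (S4). By (S6), its complement contributes at most $C/J\le CQ_0$. ∎

## III. Proof of the sum rule

Let $h(x)=\mathcal N(x)-x-c_0$, with $c_0$ chosen so that $\overline h=0$. Its coefficient at the mode $e^{2\pi itx/d}$ has modulus $|Z_t|/2\pi|t|$ for $t\ne0$.

For a smooth real $d$-periodic function $m$, put $g=h-m$. This function has slope $-(1+m')$ between levels and makes a unit jump for each level. The $j$th jump has midpoint

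$$g_j=j-\tfrac12-y_j-c_0-m(y_j).$$

For continuous $F$, a primitive of $F$ evaluated at $g$ is periodic, so its jumps balance its continuous change:

$$\frac1d\sum_{j=1}^d\tilde F(g_j)=\overline{F(g)(1+m')},\qquad\tilde F(x)=\int_{-1/2}^{1/2}F(x+s)\,ds.\tag{S7}$$

Take $m=0$. The choice $F(x)=x$ gives $\sum_jg_j=0$, so $\phi_j=-2\pi g_j$. The choice $F(x)=x^2$ then gives the classical identity

$$\frac1d\sum_j\phi_j^2=4\pi^2\Big(\overline{h^2}-\frac1{12}\Big).\tag{S8}$$

It remains to control the high-frequency part

$$r=h-\psi*h=\mathcal N-\psi*\mathcal N=\rho*\mu.$$

By (S3), $|r|\le C_1(1+Q)$ for some $C_1\ge1$. From now on we take $F(x)=\min(x^2,4C_1^2)$. This function is bounded and Lipschitz, and

$$\tfrac1{12}+\min(x^2,\tfrac14)\le\tilde F(x)\le\tfrac1{12}+\min(x^2,4C_1^2).\tag{S9}$$

For the left inequality, note that $\tilde F=x^2+1/12$ for $|x|\le3/2$, and $\tilde F\ge1$ otherwise.

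**Lemma 3.** *If $f$ is real and contains only the modes $0<|t|\le\kappa d$, then*

$$\big|\overline{F(r)f}\big|\le C\big(\mathcal E\,\overline{f^2}\big)^{1/2}.\tag{S10}$$

*Moreover, $|\overline{r^2}-1/12|\le C\mathcal E$.*

*Proof.* Fix $x_0$, take $\omega$ from Lemma 2, and put $\Delta(x)=\mathcal N(x)-\lfloor x-\omega\rfloor$. Convolution with $\psi$ sends $\lfloor x-\omega\rfloor$ to $x-\omega-1/2$. Hence

$$r=r_\omega+\Delta-\psi*\Delta,\qquad r_\omega(x)=\lfloor x-\omega\rfloor-(x-\omega)+\tfrac12.$$

By (S4), $\int|r-r_\omega|\,w(x-x_0)^{-4}dx\le CQ(x_0)$. The function $F(r_\omega)=r_\omega^2$ has period $1$ and mean $1/12$, so $\psi_1*F(r_\omega)=1/12$. Since $F$ is Lipschitz and $x_0$ is arbitrary,

$$|\psi_1*F(r)-\tfrac1{12}|\le CQ\quad\text{everywhere}.$$

Now $\overline{F(r)f}=\overline{(\psi_1*F(r)-1/12)f}$, and (S1) gives (S10).

Next apply (S7) with $m=\psi*h$, so that $g=r$ and $m'=q$. The midpoints are $r_j=j-1/2-(\psi*\mathcal N)(y_j)$. If $Q(y_j)\le\eta_0$, the choice $\omega=y_j-j$ gives $|r_j|=|\psi*\Delta(y_j)|\le CQ(y_j)$. So for every $j$, (S9) yields

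$$0\le\tilde F(r_j)-\tfrac1{12}\le C\min(Q(y_j)^2,1).$$

By (S3), the right side summed over the levels in a unit interval is at most $C[1+Q(x)]\min(Q(x)^2,1)\le CQ(x)^2$, for any $x$ in that interval. Combining (S1), (S7), and (S10) with $f=q$, we get $|\overline{F(r)}-1/12|\le C\mathcal E$.

Finally, $r^2\ne F(r)$ only where $|r|>2C_1$. There $Q>1$ and $r^2\le4C_1^2Q^2$. So $0\le\overline{r^2-F(r)}\le C\mathcal E$. ∎

*Proof of Theorem 1.* The modes of $r$ and $h$ agree for $|t|>\kappa d$. The other nonzero modes of $r$ have $\kappa_1d<|t|\le\kappa d$ and contribute at most $C\mathcal E$ to $\overline{r^2}$. Thus

$$4\pi^2\overline{h^2}=2\sum_{1\le t\le\kappa d}|Z_t|^2/t^2+4\pi^2\overline{r^2}+O(\mathcal E).$$

Equation (S8) and Lemma 3 finish the proof. ∎

We also need displacements measured from a slowly varying background. Fix an integer $1\le M\le d/2$, and let $m$ be the sum of the modes of $h$ with $|t|<M$. Set $\chi_j=2\pi g_j$ and $\|\chi\|=\mathrm{dist}(\chi,2\pi\mathbb Z)$. Define

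$$V=2\sum_{M\le t\le\kappa d}\frac{|Z_t|^2}{t^2},\qquad D=\overline{m'^2}=\frac2{d^2}\sum_{1\le t<M}|Z_t|^2\le2\mathcal E.$$

By Parseval's identity, $\overline{(g-r)^2}\le V/4\pi^2$ and $\overline{g^2}\le V/4\pi^2+\overline{r^2}$. The right side of (S7) is at most

$$\overline{g^2}+\overline{F(r)m'}+C\,\overline{|g-r|\,|m'|}.$$

Using (S9) and Lemma 3 with $f=m'$, we conclude that

$$\frac1d\sum_j\|\chi_j\|^2\le V+C\mathcal E+C\sqrt{VD}.\tag{S11}$$

## IV. Lower bounds on the peak heights

Assume Eq. (11) with $0\le a\le1$ and $\zeta:=n^2\epsilon\le1$. With $M$ and $\chi_j$ as above, put

$$Y=\zeta\Big(\frac dM\Big)^{1-a},\qquad\mathcal S=\Big\langle\frac1d\sum_j\|\chi_j\|^2\Big\rangle,\qquad\mathcal A_n=\Big\langle\Big|\frac1d\sum_je^{in\chi_j}\Big|\Big\rangle.$$

We show that a small variance $\mathcal S$ keeps the amplitude $\mathcal A_n$ away from zero, and that this requires a high peak.

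*Variance.* Equation (11) gives $\langle\mathcal E\rangle\le C\epsilon$ and $n^2\langle D\rangle\le CYM^2/d^2$. It also gives $n^2\langle V\rangle\le CY$ for $a<1$, and $\langle V\rangle\le2\epsilon[\log(d/M)+C]$ for $a=1$. Average (S11) using $\langle\sqrt{VD}\rangle\le\sqrt{\langle V\rangle\langle D\rangle}$. For some $C_2\ge1$, we obtain

$$n^2\mathcal S\le CY\quad(a<1),\qquad\mathcal S\le2\epsilon\log(d/M)+C_2\epsilon\quad(a=1).\tag{S12}$$

*From variance to amplitude.* We use Hermite interpolation, as in Ref. [15]. Let $\theta_i=\pi(2i-N)/(N+1)$ for $i=0,\dots,N$. In the variable $x=\sin^2(\chi/2)$, the function $\|\chi\|^2=4\arcsin^2\sqrt x$ has nonnegative Taylor coefficients. Let $T_N$ be its Hermite interpolant of degree at most $N$ at the nodes $x_i=\sin^2(\theta_i/2)$, counted with multiplicity.

Every nonzero node occurs twice, so $\prod_i(x-x_i)\ge0$ on $[0,1]$. The remainder formula then gives $T_N\le\|\chi\|^2$. As a function of $\chi$, $T_N$ is a cosine polynomial of degree at most $N$. Its constant term is its mean over the $N+1$ equally spaced points $\theta_i$, which equals $\sigma_N^2$.

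In particular, $T_1=\pi^2/4-\pi\cos\chi$. Since $\|n\chi\|\le n\|\chi\|$, we get

$$\frac{\pi^2}4\le n^2\mathcal S+\pi\mathcal A_n,\qquad\sigma_N^2\le\mathcal S+C\sum_{n=1}^N\mathcal A_n.\tag{S13}$$

*Window sums.* We use Wiener's positivity argument [16]. Let $\Lambda_k=\max\big(0,1-|k|/(\lfloor d/2\rfloor+1)\big)$. Expand $|Z|^2$ as a sum over pairs of levels. Since the Fejér kernel is nonnegative, for every integer $t$,

$$\sum_k\Lambda_kK(t+k)\le\sum_k\Lambda_kK(k)\le3d^2.$$

As $\Lambda_k\ge1/2$ for $|k|\le d/4$, it follows that

$$\sum_{k=1}^dK(t+k)\le Cd^2.\tag{S14}$$

*From amplitude to height.* Expand $e^{2\pi inm(x)}=\sum_k\gamma_ke^{2\pi ikx/d}$. By the definition of $\chi_j$,

$$\Big|\sum_je^{in\chi_j}\Big|=\Big|\sum_k\gamma_kZ_{nd+k}\Big|.$$

Parseval's identity gives $\sum_k|\gamma_k|^2=1$ and

$$\sum_kk^2\langle|\gamma_k|^2\rangle=2n^2\sum_{1\le t<M}K(t)\le CYM^2.$$

For $|k|\le d/2$, use $K(nd+k)\le H_nd$. For the other $k$, (S14) gives $\sum_{|k|>d/2}K(nd+k)/k^2\le C$. The Cauchy-Schwarz inequality in each range yields

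$$\mathcal A_n\le\sqrt{\frac{H_n}d}\;\Sigma+C\sqrt Y\,\frac Md,\qquad\Sigma=\sum_k\langle|\gamma_k|^2\rangle^{1/2}.\tag{S15}$$

To estimate $\Sigma$, let $\Gamma(s)=\sum_{|k|\ge s}\langle|\gamma_k|^2\rangle$. Grouping $k$ into dyadic ranges gives

$$\Sigma\le1+\sum_{s=1,2,4,\dots}\sqrt{2s\Gamma(s)}.$$

We already know that $\Gamma(s)\le\min(1,CYM^2/s^2)$. For $a=1$ we need a better bound when $s\le M$. Apply $|e^{iu}-e^{iu'}|\le|u-u'|$ to $2\pi nm$ and its translate by $\theta d/2\pi$. By Parseval's identity,

$$\sum_k|\gamma_k|^2(1-\cos k\theta)\le2n^2\sum_{1\le t<M}\frac{|Z_t|^2}{t^2}(1-\cos t\theta).$$

Averaging over $\theta\in[0,2/s]$ and over the ensemble gives

$$\Gamma(s)\le Cn^2\sum_{1\le t<M}K(t)\min(t^{-2},s^{-2})\le C\zeta\log(2M/s).$$

Summing over dyadic $s$, we obtain

$$\Sigma\le C\sqrt M\quad(a<1,\ Y\le1),\qquad\Sigma\le1+C\sqrt{\zeta M}\quad(a=1).\tag{S16}$$

*Proof of the lower bound in Theorem 2(a).* Here $Y=\zeta=2/b$. Choose $M=\lceil d\,e^{C_2-\pi^2b/16}\rceil$. For large $b$ and $d\ge e^b$, we have $1/\zeta\le M\le d/2$ and $M/d\asymp e^{-\pi^2b/16}$.

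By (S12), $n^2\mathcal S\le\pi^2/4-\zeta$, so (S13) gives $\mathcal A_n\ge\zeta/\pi$. The last term of (S15) is at most $\zeta/2\pi$ for large $b$. With (S16), this gives $\zeta\le C\sqrt{H_n\zeta M/d}$. Hence

$$H_n\ge c\,\zeta d/M\ge c\,e^{\pi^2b/16}/b.\qquad∎$$

*Proof of the lower bound in Theorem 2(b).* Here $\epsilon=2/\beta$. Choose $M=\lceil d\,e^{C_2-\sigma_N^2\beta/4}\rceil$. Since $\sigma_N^2/4<\pi^2/12<1$, we have $1/\epsilon\le M\le d/2$ for large $\beta$ and $d\ge e^\beta$.

Now $\mathcal S\le\sigma_N^2-\epsilon$, so (S13) gives $\mathcal A_n\ge c\epsilon$ for some $n\le N$. As before, (S15) and (S16) give $H_n\ge c\,\epsilon d/M\ge c\,e^{\sigma_N^2\beta/4}/\beta$. ∎

*Proof of the lower bound in Theorem 3(b).* Let $Y_0\le1$ be a small constant, and choose $M=\lceil d(\zeta/Y_0)^{1/(1-a)}\rceil$. Then $Y\le Y_0$. The hypotheses on $\zeta$ and $d$ give $M\le2d(\zeta/Y_0)^{1/(1-a)}\le d/2$.

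For $Y_0$ small enough, (S12) and (S13) give $\mathcal A_n\ge1/2$, and the last term of (S15) is at most $1/4$. By (S16), $H_n\ge c\,d/M\ge c\,\zeta^{-1/(1-a)}$. ∎

## V. The deformed Coulomb gas

We now prove Theorem 4. Let $L$ be large, depending only on $\beta$ and $\delta$. Draw $\lambda$ from the density $1/(\lambda\log L)$ on $[d/L^2,d/L]$. Cut the circle at the points of a Poisson process of rate $\lambda$ per radian, independent of the levels. Rotate the levels in each arc by $\phi/d$, with $\phi$ drawn independently for each arc from Bohman's law with $\tau_0=1$.

This law has mean zero and variance $\pi^2$, so its characteristic function is $\pi$-Lipschitz. That function vanishes for $\tau\ge1$. Hence

$$1-A(\tau)\le\pi^2\tau^2,\qquad A(\tau)\le\pi^2\max(1-\tau,0)^2.$$

*Part (i).* Call a level *exposed* if its distance to the nearest cut is at most the size of its rotation. The mean numbers of cuts and of exposed levels are both at most $Cd/L$. Levels that are not exposed stay in their own arcs.

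A gap with no cut and no exposed endpoint is translated within its arc. These translated gaps are disjoint, and only an exposed level can land inside one. So the number of altered gaps is at most the number of cuts plus three times the number of exposed levels. Its mean is below $\delta d$ for large $L$.

*Formula for the SFF.* Given $\lambda$, two points at angular separation $\theta\in[0,2\pi]$ share an arc with probability

$$e^{-\lambda\theta}+e^{-\lambda(2\pi-\theta)}-e^{-2\pi\lambda}.$$

Let $W_k$ be the Fourier coefficients of this function, averaged over $\lambda$. They are nonnegative, sum to $1$, and satisfy $W_k\le\langle\lambda/(\lambda^2+k^2)\rangle$. Thus

$$W_k\le\min\Big(\frac C{|k|\log L},\ \frac d{Lk^2},\ \frac{C_L\,d}{d^2+k^2}\Big),\tag{S17}$$

where $C_L$ depends only on $L$. Averaging Eq. (1) over cuts and rotations gives the usual convolution formula for a displaced point process [17],

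$$K(t)=A(\tau)K_0(t)+[1-A(\tau)]\sum_kW_kK_0(t+k).\tag{S18}$$

*Part (iii).* By Eq. (4), the first term of (S18) is at most $\pi^2d$. Since $K_0$ obeys (S14), the third bound in (S17) shows that the second term is at most $CC_Ld$.

*Part (ii).* Let $1\le t\le(1-\delta)d$. By Eq. (4), there is $0<\eta\le\delta/2$, depending only on $\delta$, such that

$$\Big(1-\frac\delta2\Big)\frac{2t}\beta\le K_0(t+k)\le\Big(1+\frac\delta2\Big)\frac2\beta\,\frac t{1-\tau}\qquad\text{for }|k|\le\eta t.$$

Equation (S18) is a weighted average of values of $K_0$. The terms with $|k|>\eta t$ have total weight at most $C\tau^2d/(L\eta t)=C\tau/(L\eta)$. This proves the lower bound for large $L$.

For the upper bound, we split these terms into three groups:

- The term $k=-t$ has $K_0(0)=d^2$. By the first bound in (S17), it contributes at most $Ct/\log L$.
- The other terms with $\eta t<|k|\le\eta d$ have $K_0(t+k)\le2d/\delta$. They contribute at most $Ct/(L\eta\delta)$.
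- The terms with $|k|>\eta d$ contribute at most $Ct/(L\eta^2)$, by (S14) and the second bound in (S17).

For large $L$, the total is below $\delta t/\beta$, which proves the upper bound. ∎
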